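# Supervised Dimensionality Reduction with More Classes than Dimensions

Claude

*Autonomous unpublished manuscript*

**Data with hundreds or thousands of classes are often embedded in just a few dimensions. With $C$ classes, the Linear Optimal Low-rank projection (LOL) spends its first $C-1$ coordinates on differences of means, and it can merge two classes if it is cut short. We ask how much Chernoff information a linear projection can be guaranteed to keep below this dimension. For Gaussian classes with a common covariance and $2\le d\le C-1$, we prove that $d$ dimensions can always keep a fraction of order $d\,C^{-1-2/d}$ of the information between every pair of classes, and that this order is best possible. For $d=1$ the order is $C^{-4}$. Both rates are attained by treating the projected means as electric charges and minimizing their energy. The proof extends the plank theorems of Bang and Ball, which cover $d=1$ and $d=2$, to every rank. For each fixed $d\ge3$ it improves the available guarantees by a power of $C$. Moreover, a single nested sequence of projections attains the optimal order in all dimensions at once, and it can be computed from the output of LOL in expected polynomial time.**

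A supervised embedding should keep different classes apart. Suppose that $C$ classes are Gaussian with a shared covariance and known parameters. Then Linear Discriminant Analysis (LDA) reduces the data to $C-1$ dimensions with no loss. For wide data, Vogelstein et al. [1] proposed LOL, which combines the $C-1$ mean differences with leading within-class eigenvectors. They also proposed judging an embedding by the Chernoff information of the embedded classes. With several classes, this quantity is set by the closest pair. One practical advantage they identify is that LOL is *nested*: a single fit supplies a projection of every smaller dimension.

This raises a question about the first few members of a nested sequence. A display or a storage budget may allow three or ten coordinates when there are a thousand classes. Some loss is then unavoidable, but how much? And does insisting on nestedness make it worse? Three strategies are available in this regime.

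First, one can truncate LOL, LDA or Principal Components Analysis (PCA). These methods are nested, but each can map two distinct classes to the same distribution (Appendix B.2). Second, one can optimize a criterion that emphasizes close pairs [2–7]. This literature supplies algorithms for a given set of classes. To our knowledge, it does not determine how much separation is attainable in general. Third, one can project at random within the span of the whitened mean differences. This is nested, and it guarantees a fraction of order $d\,C^{-1-4/d}$ [8].

We determine the best possible guarantee and attain it with a nested sequence. *The main idea is that a pair of classes that has been projected too close together can be pushed apart without increasing, on average, the Coulomb energy of any other pair.*

### Embedding Many Classes in Few Dimensions

Let $\mathcal I_{cc'}(A)$ be the Chernoff information between classes $c$ and $c'$ after the data are multiplied by a matrix $A$. Let $\mathcal I_{cc'}$ be its value before projection. We call

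$$\rho(A)=\min_{c\ne c'}\frac{\mathcal I_{cc'}(A)}{\mathcal I_{cc'}}$$

the *retention* of $A$. The multi-class Chernoff information is $\mathcal I(A)=\min_{c\neq c'}\mathcal I_{cc'}(A)$, with unprojected value $\mathcal I$. Thus $\mathcal I(A)\ge\rho(A)\,\mathcal I$.

After whitening, the mean differences point along $N=\binom C2$ unit vectors $v_1,\dots,v_N$, which span a space of dimension $m\le C-1$. The matrix $A$ becomes an orthogonal projection $P$, and

$$\rho(A)=\min_i\|Pv_i\|^2 .$$

Rescaling $A$ does not help, because it rescales the noise along with the means.

### The Geometric Intuition of the Coulomb Projection

A random projection leaves each $v_i$ with length about $\sqrt{d/m}$. It shortens a given vector by a further factor $\varepsilon$ with probability about $\varepsilon^d$. To avoid all such accidents by luck, one needs $N\varepsilon^d\lesssim1$. However, the projection can be adjusted along $m$ independent directions, so one may hope to repair about $m$ accidents. This would allow $N\varepsilon^d\approx m$, and a retention of order $(d/m)(m/N)^{2/d}$.

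The difficulty is that one repair moves every pair and may cause new accidents. We control this with the Coulomb kernel of $\mathbb R^d$,

$$\varphi_1(r)=-r,\qquad \varphi_2(r)=-\log r,\qquad \varphi_d(r)=r^{2-d}\quad(d\ge3).$$

To repair pair $i$, add $x v_i^{\top}$ to the projection matrix, where $x$ is an isotropic random vector. Every projected difference then receives an isotropic kick, whatever its correlation with $v_i$. By Newton's theorem, such a kick cannot increase the expected Coulomb energy, and it sharply lowers the energy of a pair that nearly coincides. This suggests the *Coulomb projection*: the rank-$d$ orthogonal projection that minimizes $\sum_i\varphi_d(\|Pv_i\|)$.

### How Much Chernoff Information Can $d$ Dimensions Keep?

> **Main Theoretical Result.** *Consider $C$ Gaussian classes with distinct means and a common covariance, in any number of features. For $2\le d\le C-1$, the Coulomb projection has retention at least*
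> $$\frac d3\,C^{-1-2/d}.$$
> *For equidistant classes, no $d$-dimensional projection keeps more than a fraction $(3d+5)\,C^{-1-2/d}$ of the multi-class Chernoff information. For $d=1$, the best guaranteed retention lies between $4C^{-4}$ and $200C^{-4}$. One nested sequence of projections attains all of these rates simultaneously, up to an absolute constant.*

Appendix C contains the formal statements and proofs. The table compares orders of guaranteed retention.

| | $d=1$ | $d=2$ | $d=3$ | $d=4$ | $d=10$ |
|---|---|---|---|---|---|
| Truncated LOL, LDA or PCA | $0$ | $0$ | $0$ | $0$ | $0$ |
| Random projection [8] | $C^{-5}$ | $C^{-3}$ | $C^{-7/3}$ | $C^{-2}$ | $C^{-7/5}$ |
| Implied by plank theorems [9, 10] | $C^{-4}$ | $C^{-2}$ | $C^{-2}$ | $C^{-2}$ | $C^{-2}$ |
| **Optimal, nested or not** | $C^{-4}$ | $C^{-2}$ | $C^{-5/3}$ | $C^{-3/2}$ | $C^{-6/5}$ |

For fixed $d\geq2$, a random projection needs $2d$ dimensions to reach the exponent that the Coulomb projection reaches with $d$. Equidistant classes are the hardest case, up to a constant, for every $d\ge2$. They are not the hardest case for $d=1$, where spacing them evenly on a line retains $6/(C^3-C)$.

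The result also has a direct meaning for classification. Fix $d\ge2$ and an error level $\alpha<1/2$, and let $\Delta$ be the smallest Mahalanobis distance between two classes. After projection, the nearest-mean rule errs on each class with probability at most $\mathbb P(\chi^2_d\ge\rho\Delta^2/4)$. For equidistant classes, every rule errs on some class with probability at least $\Phi(-\sqrt\rho\,\Delta/2)$. Hence $\Delta^2$ of order $C^{1+2/d}$ is necessary and sufficient to guarantee error at most $\alpha$ on every class.

### Nested Coulomb Projections Can Be Computed on Top of LOL

The kernel changes with $d$, so Coulomb projections of different ranks need not be nested. Global minimization of the energy may also be hard. One construction avoids both problems.

We start from a random matrix and consider a weighted sum of the Coulomb energies of all its leading blocks of rows. Whenever some pair is too close in some block, we try one random repair. The kick to row $j$ is scaled by $1/j$, which keeps its total variance bounded however many rows there are. The procedure stops after an expected $O(C^4)$ repairs, each costing $O(C^3)$ operations (Theorem 3).

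For wide data, one first applies LOL with all its mean differences and any number of eigenvectors. The procedure then runs in the LOL space, at a cost that does not depend on the original number of features. Its first $d$ coordinates keep the stated fraction of LOL's information for every pair. Corollary 1 gives the corresponding statement for estimated parameters.

## Discussion

The closest mathematical results are plank theorems. Bang's lemma [9] gives a line on which each of $N$ unit vectors has length at least $1/N$. Ball's complex plank theorem [10] gives a real plane on which each has length at least $N^{-1/2}$. The orders of our lower bounds for $d=1$ and $d=2$, taken one dimension at a time, are therefore due to them. Ortega-Moreno [11] and Glazyrin, Karasev and Polyanskii [12] reproved and extended Ball's theorem by maximizing a product and applying the maximum principle. Our proof of Theorem 1 follows that pattern. To our knowledge, the inequality for $d\ge3$, the resulting optimal rates, and their simultaneous attainment by one nested sequence are new.

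The use of superharmonicity to separate charges comes from statistical mechanics. For ground states it is an argument of Lieb, published in [13]. Thoma [14] developed a related method, called isotropic averaging, for the Coulomb gas. In those settings each particle can move freely. Here the charges are images of fixed points under one linear map, so they must move together, and the map must stay bounded.

Among classification methods, weighted pairwise criteria [2] and max–min methods [5–7] address the merging of close classes directly. The geometric-mean criterion [3] at $d=2$ and the harmonic-mean criterion [4] at $d=4$ are weighted Coulomb energies. Their global optimizers therefore attain the optimal worst-case order in those dimensions (Remark 2). Gaussian rounding of a semidefinite relaxation gives the same factor $N^{-2/d}$ as a random projection [15]. Jain's recent sharp Johnson–Lindenstrauss theorem [16] also improves on random matrices, but it concerns nearly isometric embeddings, which need at least of order $\log C$ dimensions.

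Our results have several limits. They assume a common covariance, and they concern the worst pair of classes, not the average error. Optimality refers to the worst configuration of means, and an individual configuration may allow much more. The constant in the nested guarantee is very small, and we have not tested the procedure on data. Finally, for $d=1$ we determine the order of the retention exactly, but that of $\mathcal I(A)/\mathcal I$ only up to a factor $\log^3C$.

## A Theoretical Background

### A.1 The model and its Chernoff information

Let $X\mid Y=c\sim\mathcal N(\mu_c,\Sigma)$ in $\mathbb R^p$ for $c=1,\dots,C$, with distinct means and $\Sigma\succ0$. For a matrix $A$ with $p$ columns, let $P$ be the orthogonal projection onto the column space of $\Sigma^{1/2}A^\top$. As shown in [1, Appendix D.2],

$$\mathcal I_{cc'}(A)=\tfrac18\,\|P\,\Sigma^{-1/2}(\mu_c-\mu_{c'})\|^2 .$$

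The minimum $\mathcal I(A)$ over pairs is the exponential decay rate of the Bayes error under repeated observations [17].

Normalizing the vectors $\Sigma^{-1/2}(\mu_c-\mu_{c'})$, $c<c'$, gives $v_1,\dots,v_N$. We identify their span with $\mathbb R^m$. If $U$ has orthonormal columns, then $A=U^\top\Sigma^{-1/2}$ gives $P=UU^\top$, so every orthogonal projection arises in this way. The best guaranteed retention is

$$\rho^*(C,d)=\inf_{p,\,\mu,\,\Sigma}\ \sup_{A\in\mathbb R^{d\times p}}\rho(A).$$

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

### A.2 Gaussian estimates

We use three standard facts.

- **(F1)** If $Z$ is a centered Gaussian vector, then $\mathbb P(\|z+Z\|\le r)\le\mathbb P(\|Z\|\le r)$ for all $z$ and $r$ [18].
- **(F2)** Let $G$ be an $a\times b$ standard Gaussian matrix with $a\ge b$. Then $\mathbb E\|G\|\le\sqrt a+\sqrt b$. Each of the events $s_{\max}(G)>\sqrt a+\sqrt b+t$ and $s_{\min}(G)<\sqrt a-\sqrt b-t$ has probability at most $e^{-t^2/2}$. So does the event $\|g\|>\sqrt a+t$, for $g\sim\mathcal N(0,I_a)$ [19].
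- **(F3)** A subset of the unit ball of an $s$-dimensional normed space contains an $\eta$-net of itself with at most $(1+2/\eta)^s$ points.

**Lemma 1.** *Let $g\sim\mathcal N(0,I_d)$ and $z\in\mathbb R^d$.*

*(a) For real $\sigma$, $\ \mathbb E\,\varphi_d(\|z+\sigma g\|)\le\min\{\varphi_d(\|z\|),\ \varphi_d(|\sigma|\sqrt d/2)\}$.*

*(b) For $d\ge3$ and an invertible matrix $D$, $\ \mathbb E\|z+Dg\|^{2-d}\le\big(|\det D|^{1/d}\sqrt d/2\big)^{2-d}$.*

*Proof.* The function $x\mapsto\varphi_d(\|x\|)$ is superharmonic on $\mathbb R^d$, so its mean over a sphere is at most its value at the center. This gives the first bound in (a). For the other two bounds we may take $z=0$, by (F1) and because $\varphi_d$ is decreasing.

For $d=1$, we have $\mathbb E|g|>1/2$. For $d=2$, we have $\mathbb E\log\|g\|=(\log2-0.577\ldots)/2>0$. For $d\ge3$, put $k=d/2-1$. Then

$$\mathbb E\|g\|^{2-d}=\frac{2^{-k}}{\Gamma(k+1)}\le(d/e)^{-k}\le(\sqrt d/2)^{2-d}.$$

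Here we used $\Gamma(k+1)\ge((k+1)/e)^k$, which follows by integrating $(\log\Gamma)'(x)\ge\log x-1/x$ from $1$ to $k+1$. This proves (a).

For (b), let $\omega=g/\|g\|$, which is independent of $\|g\|$. Computing the volume of $\{x:\|Dx\|\le1\}$ in polar coordinates gives $\mathbb E\|D\omega\|^{-d}=|\det D|^{-1}$. Jensen's inequality then gives $\mathbb E\|D\omega\|^{2-d}\le|\det D|^{(2-d)/d}$. ∎

**Lemma 2.** *Let $g_1,\dots,g_C$ be i.i.d. in $\mathbb R^d$, with $C\ge4$, and let $0<\varepsilon\le1$. Consider the event that at least half of them have norm at most $5\sqrt d$ and that all pairwise distances exceed $\varepsilon\sqrt d$. Its probability is at most $\exp(-C^2(\varepsilon/21)^d/16)$.*

*Proof.* By (F3), the ball of radius $5\sqrt d$ splits into $J\le(21/\varepsilon)^d$ cells of diameter at most $\varepsilon\sqrt d$. Condition on which $n\ge C/2$ points lie in the ball. These points are i.i.d. By Maclaurin's inequality, they are most likely to occupy distinct cells when the cells are equally likely. The probability is therefore at most $\exp(-n(n-1)/(2J))$, and $n(n-1)/2\ge C^2/16$. ∎

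## B Formal Definition of the Coulomb Projection and Related Projections

### B.1 The Coulomb projection

Given unit vectors $v_1,\dots,v_N\in\mathbb R^m$, positive weights $w_1,\dots,w_N$, and $1\le d\le m$, define

$$\mathcal E(P)=\sum_{i=1}^Nw_i\,\varphi_d(\|Pv_i\|).$$

A Coulomb projection is a minimizer of $\mathcal E$ over orthogonal projections of rank $d$. The weights equal one unless stated otherwise. The energy is lower semicontinuous on a compact set and is finite for generic $P$. A minimizer therefore exists and has finite energy. For $d>m$ we keep all of $\mathbb R^m$, and the retention is one.

### B.2 Truncated LOL, LDA and PCA

In the *equidistant model*, $\Sigma=I_C$ and the means are the standard basis vectors of $\mathbb R^C$. The first $d$ rows of LOL are proportional to $\mu_1-\mu_2,\dots,\mu_1-\mu_{d+1}$. If $d\le C-3$, they send both $\mu_{d+2}$ and $\mu_{d+3}$ to zero, so $\mathcal I(A)=0$.

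For LDA and PCA, take $\Sigma=I$, equal priors, and orthonormal vectors $b_0,\dots,b_{C-2}$. Let the means be $\eta b_0,-\eta b_0,b_1,\dots,b_{C-2}$. For small $\eta>0$, the leading $C-2$ eigenvectors of the between-class covariance and of the pooled covariance are orthogonal to $b_0$. Hence $\mathcal I(A)=0$ for $d\le C-2$.

### B.3 Random projections

For a uniformly random rank-$d$ projection of $\mathbb R^m$, a unit vector $v$ and $\beta<1$, one has $\mathbb P(\|Pv\|^2\le\beta d/m)\le(e\beta)^{d/2}$ [8]. By a union bound, the retention is at least $\frac d{em}(2N)^{-2/d}$ with probability at least $1/2$.

This order is exact in the equidistant model, for fixed $d$ and $C\to\infty$. Let $G$ be a $d\times C$ standard Gaussian matrix with columns $g_c$. The random subspace is the row space of $G(I-\mathbf 1\mathbf 1^\top/C)$. With probability tending to one, the $d$th singular value of this matrix is at least $\sqrt C/2$, and at least half of the $g_c$ have norm at most $5\sqrt d$. On that event, $\rho\le(2/C)\min_{c\neq c'}\|g_c-g_{c'}\|^2$. Lemma 2 now gives $\rho=O_{\mathbb P}(C^{-1-4/d})$.

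## C Theorems and Proofs of Main Result

### C.1 A plank theorem for every rank

Put $\kappa(m,1)=1$ and

$$\kappa(m,d)=\frac{\Gamma(m/2)}{\Gamma(d/2)\,\Gamma((m-d)/2+1)}\qquad(2\le d\le m).$$

In particular, $\kappa(m,2)=1$.

**Theorem 1.** *Let $v_1,\dots,v_N\in\mathbb R^m$ be any unit vectors, let $1\le d\le m$, and let $P$ be a Coulomb projection of rank $d$ with weights $w_i>0$. Set $W=\sum_lw_l$ and $M=\sum_lw_l\|Pv_l\|^{2-d}$. Then for every $i$,*

$$\|Pv_i\|^d\ \ge\ \frac{w_i}{M}\ \ge\ \frac{w_i}{\kappa(m,d)\,W}.\tag{1}$$

*In particular, if positive numbers $\varepsilon_i$ satisfy $\sum_i\varepsilon_i^d\le1/\kappa(m,d)$, then some orthogonal projection of rank $d$ has $\|Pv_i\|\ge\varepsilon_i$ for all $i$.*

*Proof.* The last assertion is (1) with $w_i=\varepsilon_i^d$.

We first prove $M\le\kappa W$. This is immediate for $d\le2$ and for $d=m$. For $3\le d<m$, we have $M=\mathcal E(P)$, which is at most the mean energy of a uniformly random projection. For such a projection, $\|Pv\|^2$ has the $\mathrm{Beta}(d/2,(m-d)/2)$ distribution. Its moment of order $1-d/2$ is

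$$\frac{B(1,(m-d)/2)}{B(d/2,(m-d)/2)}=\kappa(m,d).$$

We now prove the first inequality in (1). Fix $i$, and write $v=v_i$ and $w=w_i$.

For $d=1$ we use Bang's argument. Write $P=uu^\top$. Since $u$ maximizes $\sum_lw_l|\langle u,v_l\rangle|$, the number $M$ is the largest norm of a signed sum $\sum_l\pm w_lv_l$. Choose signs $s_l$ with $s_l\langle u,v_l\rangle\ge0$, and let $y=\sum_ls_lw_lv_l$. Then $M=\langle u,y\rangle\le\|y\|\le M$, so $y=Mu$. Expanding $\|y-2s_iwv\|^2\le\|y\|^2$ gives $M|\langle u,v\rangle|\ge w$.

Now let $d\ge2$. The energy is finite, so $Pv_l\ne0$ for all $l$. If $\|Pv\|=1$, the claim is the trivial bound $M\ge w$. We may therefore assume $\|Pv\|=\sin\theta_0$ with $0<\theta_0<\pi/2$.

*Step 1: a sphere of competitors.* Let $H$ be the span of $v$ and the range of $P$. It has dimension $d+1$. Let $S$ be its unit sphere and $P_H$ the orthogonal projection onto it. Each $\xi\in S$ defines a rank-$d$ projection $P_\xi=P_H-\xi\xi^\top$, and

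$$\|P_\xi v_l\|=\|P_Hv_l\|\,\sin\angle(\xi,P_Hv_l),\qquad P_Hv_l\ne0.$$

Write $\theta(\xi)=\angle(\xi,v)$. Then $P=P_{\xi_0}$ for some $\xi_0$ with $\theta(\xi_0)=\theta_0$.

For a function $f$ of the angle to a fixed point of $S$, the spherical Laplacian is $\Delta_Sf=f''+(d-1)\cot\theta\,f'$. Differentiation gives

$$\Delta_S\sin^{2-d}\theta=(d-2)\sin^{2-d}\theta\quad(d\ge3),\qquad \Delta_S(-\log\sin\theta)=1\quad(d=2).$$

Let $R(\xi)=\sum_{l\ne i}w_l\varphi_d(\|P_\xi v_l\|)$ be the energy of the other vectors. It is smooth except at finitely many poles, where it tends to $+\infty$. Away from the poles, $\Delta_SR=(d-2)R$ if $d\ge3$, and $\Delta_SR=W-w$ if $d=2$.

*Step 2: a comparison function on the hemisphere $\theta<\pi/2$.* For $d\ge3$, put

$$J(\theta)=(d-2)\int_0^\theta\sin^{d-3}s\,ds,\qquad u(\theta)=\frac{J(\theta)}{\sin^{d-2}\theta}=(d-2)\int_0^1\frac{t^{d-3}\,dt}{\sqrt{1-t^2\sin^2\theta}}.$$

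The last expression shows that $u\ge1$ and that $u$ is smooth on the hemisphere, including at $v$. Since $J''=(d-3)\cot\theta\,J'$, we have $\Delta_Su=(d-2)u$. Define

$$h=\frac Ru,\qquad Q(\theta)=\frac{M-w\sin^{2-d}\theta}{u(\theta)}=\frac{M\sin^{d-2}\theta-w}{J(\theta)}.$$

Away from the poles, $\Delta_Sh+2\langle\nabla\log u,\nabla h\rangle=0$.

For $d=2$, put $u(\theta)=-\log(1+\cos\theta)$, so that $\Delta_Su=1$. Define

$$h=R-(W-w)u,\qquad Q(\theta)=\mathcal E(P)+w\log\sin\theta-(W-w)u(\theta).$$

Away from the poles, $\Delta_Sh=0$.

In both cases, the minimality $\mathcal E(P_\xi)\ge\mathcal E(P)$ says exactly that

$$h(\xi)\ge Q(\theta(\xi)),\qquad\text{with equality at }\xi_0 .$$

*Step 3: the minimum principle.* Fix $\theta_1\in(\theta_0,\pi/2)$. From the cap $\{\theta\le\theta_1\}$, remove small discs around the poles, chosen so that $h>h(\xi_0)$ on their closures. On the remaining set, $h$ solves an elliptic equation with no zeroth-order term. Its minimum is therefore attained on the boundary, and it cannot be attained on the boundary of a removed disc. So some $\xi_1$ with $\theta(\xi_1)=\theta_1$ satisfies

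$$Q(\theta_1)\le h(\xi_1)\le h(\xi_0)=Q(\theta_0).$$

Letting $\theta_1$ decrease to $\theta_0$ gives $Q'(\theta_0)\le0$.

For $d\ge3$, this inequality and $J\ge\sin^{d-2}\theta$ give

$$w\le M\big(\sin^{d-2}\theta_0-J(\theta_0)\cos\theta_0\big)\le M\sin^{d-2}\theta_0\,(1-\cos\theta_0).$$

For $d=2$, it reads $w\cos\theta_0\le(W-w)(1-\cos\theta_0)$. Since $M=W$, this is $w\le M(1-\cos\theta_0)$. In both cases, $1-\cos\theta_0\le\sin^2\theta_0$ yields $w\le M\sin^d\theta_0=M\|Pv\|^d$. ∎

**Remark 1.** For equal weights and fixed $d\ge2$, (1) gives $\min_i\|Pv_i\|^2\gtrsim m^{-1}(m/N)^{2/d}$. The dependence on both $m$ and $N$ is optimal. Let $m=K(d+1)$, and split $\mathbb R^m$ into $K$ orthogonal blocks of dimension $d+1$. In each block, place $N/K$ unit vectors that form an $O((K/N)^{1/d})$-net of its sphere. Since $\operatorname{tr}P=d$, the restriction of $P$ to some block has squared norm at most $d/K$. That restriction annihilates a unit vector, and the nearest net point has $\|Pv_i\|^2=O(K^{-1}(K/N)^{2/d})$.

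### C.2 The optimal retention

**Theorem 2.**

*(a) In every model with $2\le d\le m$, a Coulomb projection has retention at least $\dfrac d{3m}\Big(\dfrac m{C^2}\Big)^{2/d}$.*

*(b) For $2\le d\le C-1$,*

$$\frac d3\,C^{-1-2/d}\le\rho^*(C,d)\le(3d+5)\,C^{-1-2/d}.$$

*The same bounds hold if $\rho(A)$ is replaced by $\mathcal I(A)/\mathcal I$ in the definition of $\rho^*$.*

*(c) For $C\ge2$, $\ 4C^{-4}\le\rho^*(C,1)\le200\,C^{-4}$.*

*Proof.* (a) Since $(\log\Gamma)'(x)\le\log x$, we have $\kappa(m,d)\le(m/2)^{d/2-1}/\Gamma(d/2)$. Theorem 1 and $N\le C^2/2$ give

$$\rho\ge(N\kappa)^{-2/d}\ge\frac{2\,\Gamma(d/2)^{2/d}}m\Big(\frac m{C^2}\Big)^{2/d}.$$

Stirling's bound $\Gamma(x)\ge\sqrt{2\pi/x}\,(x/e)^x$ implies $\Gamma(x)^{1/x}\ge e^{-1/(4\pi e)}x/e\ge x/3$. Taking $x=d/2$ proves (a).

(b) The lower bound follows from (a), because $m\le C$ and $m^{2/d-1}$ is nonincreasing in $m$. It is trivial when $d>m$. It also holds for $\mathcal I(A)/\mathcal I$, which is at least $\rho(A)$.

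For the upper bound, take the equidistant model, in which $\rho(A)=\mathcal I(A)/\mathcal I$. Enlarging the range of $P$ if necessary, assume that it has rank $d$. The points $x_c=P\mu_c$ satisfy $\sum_c\|x_c\|^2=d$ and $\|x_c-x_{c'}\|^2\ge2\rho$.

The open $d$-dimensional balls of radius $r=\sqrt{\rho/2}$ around these points are disjoint. Their union has the volume of a ball of radius $C^{1/d}r$. Among sets of a given volume, the centered ball minimizes the mean of $\|x\|^2$. Hence

$$\frac dC+\frac d{d+2}\,r^2\ \ge\ \frac d{d+2}\,C^{2/d}r^2,$$

that is, $\rho C(C^{2/d}-1)\le2(d+2)$. Also,

$$C(C-1)\rho\le\sum_{c<c'}\|x_c-x_{c'}\|^2\le Cd,$$

so $\rho C\le d+1$. Adding the two inequalities proves (b).

(c) Theorem 1 gives $\rho\ge N^{-2}\ge4C^{-4}$. For the upper bound, let $k=\lfloor C/2\rfloor\ge C/3$ and $\Sigma=I_2$. Place means on the unit circle at the angles

$$\alpha_a=\frac{2\pi a}k,\qquad\beta_b=\frac{2\pi(b+1/2)}{k^2}\qquad(0\le a,b<k),$$

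and add one more mean anywhere else if $C$ is odd. The chord joining $\alpha_a$ and $\beta_b$ has a normal at angle $(\alpha_a+\beta_b)/2=\pi(ak+b+1/2)/k^2$. These $k^2$ angles are equally spaced modulo $\pi$. Every line is within angle $\pi/(2k^2)$ of one of these normals, so $\rho\le\pi^2/(4k^4)\le200\,C^{-4}$. ∎

**Remark 2.** For $d\geq2$, index the pairwise informations by $i$ and take $w_i=\mathcal I_i^{1-d/2}$. Minimizing the energy then maximizes the power mean of order $1-d/2$ of the projected informations. This is the geometric mean for $d=2$ and the harmonic mean for $d=4$. By (1),

$$\mathcal I_i(A)^{d/2}\ge\frac{\mathcal I_i}{\kappa W}\ge\frac{\mathcal I^{d/2}}{\kappa N}.$$

So the bound of Theorem 2(a) holds for $\mathcal I(A)/\mathcal I$ with these weights too.

The next result shows that the dependence on $m$ in Theorem 2(a) is sharp up to a factor $(\log C)^{2/d}$ once $m\ge36\log C$.

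**Proposition 1.** *Let $36\log C\le m\le C-1$ and $1\le d\le m$. There is a model whose mean differences span $m$ dimensions and in which every $A$ with $d$ rows satisfies*

$$\frac{\mathcal I(A)}{\mathcal I}\le K\,\frac dm\Big(\frac{m\log C}{C^2}\Big)^{2/d},$$

*where $K$ is an absolute constant. For $d=1$ and $m=\lceil36\log C\rceil$, the right side is $O(C^{-4}\log^3C)$.*

*Proof.* Take $\Sigma=I_m$, and draw the means independently from $\mathcal N(0,I_m)$. Their differences span $\mathbb R^m$ almost surely. Let $\Omega$ be the event that all squared distances lie in $[m,4m]$ and that the matrix of means has norm at most $3\sqrt C$. Chernoff's bound gives $\mathbb P(\chi_m^2\notin[m/2,2m])\le2e^{-m/12}$. Together with (F2), this yields $\mathbb P(\Omega^c)\le1/C+e^{-C/2}$.

Let $U$ be a $d\times m$ matrix with orthonormal rows. On $\Omega$, we have $\sum_c\|U\mu_c\|^2\le9Cd$, so at least half of the projected means have norm at most $5\sqrt d$. Set

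$$\varepsilon=21\,(80\,md\log C/C^2)^{1/d}.$$

We claim that, with positive probability, $\Omega$ holds and every $U$ brings some pair within distance $10\varepsilon\sqrt d$. If $\varepsilon>1$, this already follows from $\Omega$.

If $\varepsilon\le1$, take a $C^{-3}$-net of the matrices $U$ in operator norm. By (F3), it has at most $C^{4md}$ elements. For a fixed element, Lemma 2 bounds by $C^{-5md}$ the probability that $\Omega$ holds and no pair is within $\varepsilon\sqrt d$. On $\Omega$, passing from the net to an arbitrary $U$ changes a distance by at most $2\sqrt m\,C^{-3}\le\varepsilon\sqrt d$. The claim follows because $1/C+e^{-C/2}+C^{-md}<1$.

For such means, $\mathcal I(A)/\mathcal I\le100\,\varepsilon^2d/m$. This proves the proposition, since $(80d)^{2/d}$ is bounded. ∎

### C.3 One nested sequence for all dimensions

**Theorem 3.** *Let $v_1,\dots,v_N$ be unit vectors spanning $\mathbb R^m$. There is an orthonormal basis $u_1,\dots,u_m$ such that the projections $P_d$ onto $\operatorname{span}(u_1,\dots,u_d)$ satisfy, for every $i$,*

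$$\|P_1v_i\|\ge\frac1{3584\,N},\qquad\|P_dv_i\|\ge\frac1{672}\sqrt{\frac dm}\Big(\frac mN\Big)^{1/d}\quad(2\le d\le m).$$

*Pseudocode 1 finds such a basis in expected polynomial time, counting real arithmetic, logarithms, powers and Gaussian draws as unit operations. Its loop runs an expected $O(N^2)$ times, at a cost of $O(Nm)$ operations each.*

Consequently, the nested matrices $[u_1,\dots,u_d]^\top\Sigma^{-1/2}$ have retention at least $10^{-7}C^{-4}$ for $d=1$, and at least $10^{-7}d\,C^{-1-2/d}$ for $d\ge2$.

*Proof.* The case $m=1$ is trivial, so assume $N\ge m\ge2$.

*Step 1: the potential.* For $y\in\mathbb R^m$, let $|y|_d=\big(\sum_{j\le d}j^2y_j^2\big)^{1/2}$. Define thresholds and weights by

$$r_1=\frac1{128N},\qquad r_d=\frac{d^{3/2}}{24\sqrt m}\Big(\frac mN\Big)^{1/d}\quad(d\ge2),\qquad\gamma_d=\frac{128\,r_d^d}d.$$

Thus $\gamma_1=1/N$ and $\gamma_2=8/(9N)$.

The logarithmic kernel needs a normalizing constant. Let $\Lambda(T)=N^{-1}\sum_i\log(v_i^\top Tv_i)$. Among positive semidefinite matrices of trace one, choose $T$ with $\Lambda(T)$ within $1$ of the maximum. Let

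$$A_0=G/\sqrt m+B,$$

where $G$ is an $m\times m$ standard Gaussian matrix. The first two rows of $B$ are i.i.d. $\mathcal N(0,T)$, independent of $G$, and its other rows are zero. For $A\in\mathbb R^{m\times m}$, define

$$F(A)=\|A-A_0\|_F^2+\sum_{d=1}^m\gamma_d\sum_{i=1}^N\varphi_d(|Av_i|_d)+\tfrac49\Lambda(T).$$

Let $F_d$ denote the $d$th term of the outer sum, with the final constant included in $F_2$. Then

$$F_2(A)=\tfrac49\big(\Lambda(T)-\Lambda(a_1a_1^\top+4a_2a_2^\top)\big),$$

where $a_1^\top$ and $a_2^\top$ are the first two rows of $A$.

*Step 2: a lower bound.* Clearly $F_1(A)\ge-\|A\|$, and $F_d\ge0$ for $d\ge3$. The matrix $a_1a_1^\top+4a_2a_2^\top$ has trace at most $5\|A\|^2$. By the choice of $T$,

$$F_2(A)\ge-\tfrac49\big(1+\log5+2\log\|A\|\big)\ge-\|A\|-1.$$

Therefore

$$F(A)\ge\|A-A_0\|_F^2-2\|A\|-1.\tag{2}$$

*Step 3: a good starting point.* We have $F_1(A_0)\le0$. The first two coordinates of $A_0v_i$ are i.i.d. centered Gaussians with variance at least $v_i^\top Tv_i$. Since $\mathbb E\log\chi_2^2>0$, it follows that $\mathbb EF_2(A_0)\le0$.

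For $d\ge3$, condition on $B$ and apply Lemma 1(b) with $D=\operatorname{diag}(1,\dots,d)/\sqrt m$. Since $(d!)^{1/d}\ge d/3$,

$$\mathbb EF_d(A_0)\le N\gamma_d\Big(\frac{d^{3/2}}{6\sqrt m}\Big)^{2-d}=\frac{32}9\,d^2\,4^{-d}.$$

These bounds sum over $d\ge3$ to at most $\frac{32}9\cdot\frac{13}{54}<1$. Thus $\mathbb EF(A_0)\le1$. Also, $\mathbb E\|A_0\|\le2+\sqrt2$, by (F2) and $\mathbb E\|B\|_F^2=2$.

By (2), the variable $Z=F(A_0)+3\|A_0\|+1$ is nonnegative. Its mean is less than $12.5$, so $Z\le25$ with probability at least $1/2$. Fix such an $A_0$.

Suppose $F(A)\le F(A_0)$, and put $t=\|A-A_0\|_F$ and $a=\|A_0\|$. By (2),

$$t^2-2t-2a-1\le F(A)\le F(A_0)\le24-3a.$$

Hence $(t-1)^2+a\le26$ and $F(A)\ge-2-2a$. Using $t-1\le(t-1)^2+1/4$, we obtain

$$\|A\|\le t+a\le28,\qquad F(A_0)-F(A)\le26.\tag{3}$$

*Step 4: a repair lowers the potential.* Suppose that $F(A)$ is finite and that $|Av_i|_d<r_d$ for some $i$ and $d$. Draw $g\sim\mathcal N(0,I_m)$ and set

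$$A'=A+\sigma\,x\,v_i^\top,\qquad x_j=g_j/j,\qquad\sigma=4r_d/\sqrt d.\tag{4}$$

The expected increase of $\|A-A_0\|_F^2$ is $\sigma^2\sum_jj^{-2}\le32r_d^2/d$.

For any index $l$ and any dimension $d'$, the vector $\big(j\,(Av_l)_j\big)_{j\le d'}$ changes by $\sigma\langle v_i,v_l\rangle(g_1,\dots,g_{d'})$. This is an isotropic Gaussian vector in $\mathbb R^{d'}$. By the first bound in Lemma 1(a), no Coulomb term increases in expectation.

For the term indexed by $(d,i)$, the second bound gives $\mathbb E\varphi_d(|A'v_i|_d)\le\varphi_d(2r_d)$. This term therefore falls in expectation by at least

$$\gamma_d\big(\varphi_d(r_d)-\varphi_d(2r_d)\big)\ge\tfrac12\gamma_d\,r_d^{2-d}=64r_d^2/d.$$

Combining these estimates,

$$\mathbb EF(A')\le F(A)-\frac{32r_d^2}d\le F(A)-\frac1{512N^2}.\tag{5}$$

The last step is an equality for $d=1$. For $d\ge2$ it follows from $r_d^2/d\ge1/(144N)$, which holds because $m\le N$.

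*Step 5: termination.* Start at $A_0$. While some threshold is violated, draw $A'$ from (4), and accept it if it lowers $F$. By (5), each attempt lowers $F$ by at least $1/(512N^2)$ in conditional expectation. By (3), the total decrease is at most $26$. The expected number of attempts is therefore at most $26\cdot512\,N^2$.

At termination, $\|A\|\le28$ and $|Av_i|_d\ge r_d$ for all $i$ and $d$. Apply Gram–Schmidt to the rows of $A$, inserting any new orthonormal vector when a row is dependent. The first $d$ rows of $A$ then lie in the range of $P_d$, so

$$r_d\le|Av_i|_d=|AP_dv_i|_d\le28\,d\,\|P_dv_i\|.$$

These are the claimed bounds.

It remains to count operations. Storing the vectors $Av_l$ and using cumulative sums over $d$ makes each attempt cost $O(Nm)$. To find $T$, restrict to $T\succeq I/(2m)$. This lowers the maximum of $\Lambda$ by at most $\log2<1$. On this set, $\Lambda$ is concave and $2m$-Lipschitz in Frobenius norm, so projected gradient ascent reaches the required accuracy in $O(m^2)$ steps. ∎

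**Pseudocode 1.** Nested Coulomb projection.

*Input:* class means and common covariance. *Output:* a matrix whose first $d$ rows give the $d$-dimensional embedding.

1. Form the normalized whitened differences $v_1,\dots,v_N$, in coordinates for their span.
2. Compute $T$. Draw $A_0$ repeatedly until $F(A_0)+3\|A_0\|\le24$, and set $A=A_0$.
3. While $|Av_i|_d<r_d$ for some $i$ and $d$, draw $A'$ from (4), and replace $A$ by $A'$ if $F(A')<F(A)$.
4. Orthonormalize the rows of $A$ in order, obtaining $u_1,\dots,u_m$, and return $[u_1,\dots,u_m]^\top\Sigma^{-1/2}$.

### C.4 Finite sample performance

Let $L\in\mathbb R^{q\times p}$ have full row rank. For example, $L$ may be LOL fitted to one part of the data. Take $n$ further observations per class, independent of $L$, and project them by $L$. Their class means and their unbiased within-class covariance $\hat\Sigma$ define a *fitted model* in $\mathbb R^q$, to which Theorems 2 and 3 apply. Write $\Delta_{cc'}(A)=\sqrt{8\,\mathcal I_{cc'}(A)}$ for the Mahalanobis distance after projection in the *true* model.

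**Corollary 1.** *Let $t>0$, and suppose that $\eta=(\sqrt q+t)/\sqrt n\le1/3$. With probability at least $1-(C+2)e^{-t^2/2}$, every matrix $\hat A$ with retention $\hat\rho$ in the fitted model satisfies*

$$\Delta_{cc'}(\hat AL)\ge\tfrac12\sqrt{\hat\rho}\;\Delta_{cc'}(L)-3\eta\qquad\text{for all }c\ne c'.$$

*In particular, this holds simultaneously for all members of the fitted nested sequence.*

*Proof.* Choose coordinates in which $L\Sigma L^\top=I_q$. The matrix $\hat\Sigma$ has $C(n-1)\ge n$ degrees of freedom. By (F2), with the stated probability, every sample mean has error at most $\eta$ and $\frac49I\preceq\hat\Sigma\preceq\frac{16}9I$.

Let $\delta$ and $\hat\delta$ be the true and fitted differences of a pair, so that $\|\delta-\hat\delta\|\le2\eta$. Taking suprema over nonzero $y$ in the row space of $\hat A$,

$$\Delta_{cc'}(\hat AL)=\sup_y\frac{y^\top\delta}{\|y\|}\ \ge\ \frac23\sup_y\frac{y^\top\hat\delta}{(y^\top\hat\Sigma y)^{1/2}}-2\eta\ \ge\ \frac23\sqrt{\hat\rho}\,\big(\hat\delta^\top\hat\Sigma^{-1}\hat\delta\big)^{1/2}-2\eta .$$

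The right side is at least $\frac12\sqrt{\hat\rho}\,(\|\delta\|-2\eta)-2\eta$. Since $\|\delta\|=\Delta_{cc'}(L)$ and $\hat\rho\le1$, the claim follows. ∎
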